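# Certified Compression of Depth-L Gaussian ReLU Networks Takes (1+o(1))L Bits per Weight if Planted Vectors Are Hard to Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural networks (DNNs) tolerate low-precision weights in practice, yet computable worst-case bounds on the resulting error grow rapidly with depth. We ask how many bits per weight an error guarantee costs when the compression method may be designed to make the guarantee easy. We answer this for bias-free ReLU networks with Gaussian (He-initialized) weights, $L$ hidden layers of width $N\to\infty$, and $n$ inputs, where $\log N\ll L\le N^{o(1)}$ and $N^{1-o(1)}\le n\le N$. With high probability, rounding to $O(\log N+\sqrt{L\log L})$ bits keeps the error below 1 on the whole input cube, and $O(\log N)$ bits suffice if $n\le N/L$. With $L+O(\log N)$ bits, this accuracy can be certified in polynomial time. Our main result assumes that a sparse vector planted in Gaussian data is hard to detect. It shows that every polynomial-time method that certifies this accuracy needs $(1-o(1))L$ bits per original weight. The compressed model may have any form, so the bound covers adaptive quantization, pruning, weight sharing, and distillation alike.

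**Keywords:** Deep neural networks · Weight rounding · Certified compression · Maximum error bounds · Average-case hardness.

## 1 Introduction

The energy cost of running a DNN depends strongly on the number of bits that describe it. Trained networks are therefore quantized, pruned, or replaced by smaller models. The result is usually validated on test data, although some applications call for an error bound that holds for every input.

Šíma and Vidnerová [20] studied such bounds for a given weight rounding. Their interval bound grew by more than an order of magnitude per layer in experiments, and they proved that the exact maximum error is NP-hard to compute. Their AppMax method, which maximizes the error on polytopes around data points, reports far smaller values. They close with the challenge of finding parts of a network that can be discarded with an explicit bound on the resulting error.

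NP-hardness does not settle this challenge. It concerns specially constructed networks and a prescribed rounding, whereas a compression method may choose whichever approximation is easiest to verify. In this paper we ask: *how many bits must be kept from a typical network if the result has to come with an efficiently computed error guarantee?* We take typical to mean Gaussian weights and zero biases, with $L$ hidden layers of width $N$, $\log N\ll L\le N^{o(1)}$, and $N^{1-o(1)}\le n\le N$ inputs (Section 2).

First, we show that few bits are needed for the error to be small (Section 3). Rounding to $O(\log N+\sqrt{L\log L})=o(L)$ bits is accurate on all inputs with high probability, even for $n=N$. An eigenvalue computation certifies this accuracy once $L+O(\log N)$ bits are kept.

Furthermore, we construct *planted* networks that cannot be efficiently told apart from Gaussian ones under a planted-vector hypothesis (Section 4). They contain hidden signals that double in every layer and can be directed at almost any neuron. We prove unconditionally that these networks cannot be approximated with $(1-c)L$ bits per weight for any constant $c>0$ (Section 5). A method that gives guarantees at such a rate must refuse them, and so, under the hypothesis, it must refuse Gaussian networks too.

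Among related studies, Gonon et al. [11] show that uniform rounding needs a bitwidth linear in depth for worst-case networks. Soltanalian [21] proves that exact verification remains hard when worst-case networks are randomly perturbed, and Salman et al. [19] exhibit a barrier for a class of convex relaxations. Our lower bound concerns random networks and restricts neither the verification technique nor the compressed representation. The sensitivity bounds known to us for random networks hold at fixed inputs [1], are exponential in depth [9], or need the width to exceed $n$ by a power of $L$ [7].

Several ideas are borrowed. Hiding a nearly nonnegative vector in a top eigenspace is due to Bandeira, Kunisky, and Wein [3, 4]. Undetectable modifications were used against robustness certification by Goldwasser et al. [10]. Reading weights from the breakpoints of a ReLU network comes from model extraction [5, 18]. Other sources are credited where they are used.

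## 2 A Formal Model of Gaussian NNs and Certified Compression

A neural network (NN) is given by matrices $W_1\in\mathbb R^{N\times n}$, $W_2,\dots,W_L\in\mathbb R^{N\times N}$, and $W_{L+1}\in\mathbb R^{1\times N}$. For an input $y^0=x\in[0,1]^n$, its excitations, states, and output are
$$\xi^l=W_ly^{l-1},\qquad y^l=R(\xi^l),\qquad \mathcal N_W(x)=\xi^{L+1},$$
where $R(\xi)=\max(0,\xi)$ acts entrywise. In a *Gaussian NN*, the weights are independent centered normal variables of variance $2/n$ in $W_1$ and $2/N$ elsewhere [14]. Throughout the paper,
$$N\to\infty,\qquad L/\log N\to\infty,\qquad L=N^{o(1)},\qquad N^{1-o(1)}\le n\le N. \tag{1}$$
The number of weights is $P=(1+o(1))LN^2$.

We write $\|\cdot\|$ for the Euclidean and operator norms, in which all error terms are measured, and $\|\cdot\|_F$ for the Frobenius norm. "W.h.p." means with probability $1-o(1)$, and $C$ denotes constants. The orthonormal Hermite polynomials are $h_q$. We use standard concentration inequalities and singular value bounds for Gaussian matrices [22]. Algorithms may be randomized and nonuniform. As in [3, 4], they work with real numbers and can sample Gaussians and compute spectral decompositions.

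**Definition 1.** A *compression scheme* consists of an arbitrary decoder and a polynomial-time encoder. The decoder assigns a function $g_s:[0,1]^n\to\mathbb R$ to each binary string $s$. The encoder reads $W$ and either outputs a string or refuses. The scheme

- *uses $b$ bits per weight* if its strings have length at most $bP$;
- *certifies error $M$* if, for **every** $W$, it outputs an $s$ with $\sup_x|\mathcal N_W(x)-g_s(x)|>M$ with probability at most $1/3$;
- is *useful* if it outputs a string for a Gaussian NN with probability at least $2/3$.

For example, any quantizer followed by any sound polynomial-time verifier is a scheme that certifies its error.

Our lower bound rests on the following testing problem. Let $\omega$ be a uniformly random unit vector in $\mathbb R^d$, common to all samples. A *null sample* is $g\sim N(0,I_d)$. A *planted sample* is
$$\zeta\omega+(I-\omega\omega^\top)g,\qquad \zeta=\frac{\chi-\rho}{\sqrt\rho}+\sqrt\rho\,g_0, \tag{2}$$
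where $\chi\sim\mathrm{Bernoulli}(\rho)$, $g_0\sim N(0,1)$, and $g$ are independent. This is a mixture of two Gaussians with mean zero and identity covariance.

**Hypothesis PV.** There is $\kappa\in(0,\frac1{10}]$ such that, for $\rho=d^{-\kappa}$, the acceptance probabilities of any polynomial-time algorithm on $\lfloor d^{1+\kappa}\rfloor$ null samples and on as many planted samples differ by $o(1)$.

This is an instance of non-Gaussian component analysis [6], or of the planted sparse vector problem [16], with slightly more than linearly many samples. It is an analogue of [4, Conjecture 10] with polynomial instead of constant parameters. We do not derive it from that conjecture.

It has the usual low-degree support. For $m$ samples, the squared norm of the likelihood ratio projected to degree at most $D$ equals [16]
$$\sum_{i\le D}\mathbb E\langle\omega,\omega'\rangle^i\sum_{q_1+\dots+q_m=i}\ \prod_j(\mathbb E h_{q_j}(\zeta))^2 ,$$
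where $\omega'$ is an independent copy of $\omega$. Here $\mathbb Eh_1(\zeta)=\mathbb Eh_2(\zeta)=0$, $(\mathbb Eh_q(\zeta))^2\le(C/\rho)^q$, and $\mathbb E\langle\omega,\omega'\rangle^i\le(i/d)^{i/2}$. The sum is thus at most $1+\sum_{i\ge3}(Cm^{1/3}\rho^{-1}\sqrt{D/d})^i=1+o(1)$ for $D=o(d^{1/15})$. Such bounds are evidence only, and they can mispredict hardness [15].

## 3 The True and the Certified Error of Weight Rounding

Let $\widetilde W$ be obtained by rounding each weight to the nearest multiple of $2^{-b}$, and let $E(x)=|\mathcal N_W(x)-\mathcal N_{\widetilde W}(x)|$.

**Theorem 1.** *Assume (1) and $b\ge2\log_2N$. For a Gaussian NN, w.h.p.*
$$\max_{x\in[0,1]^n}E(x)\le 2^{-b}N^{C}\exp\left(C\sqrt{\frac{nL}{N}\ln\frac{eLN}{n}}\right).$$
*Hence $O(\log N+\sqrt{L\log L})$ bits per weight give error at most 1, and $O(\log N)$ bits do so if $n\le N/L$.*

The proof combines the sign symmetry of [12] with the counting argument of [23]; see also [13].

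*Proof.* Fix $t\in[0,1)$ and put $W'=W+t(\widetilde W-W)$. Its entries are independent and symmetric, and they have densities. A *pattern* $D$ is a sequence of diagonal 0–1 matrices $D_1,\dots,D_L$. It determines the shortcut weights $S_l=W'_lD_{l-1}\cdots D_1W'_1$ of [20] and the products $J_{l,i}=D_lW'_l\cdots D_{i+1}W'_{i+1}$, with $J_{l,l}=I$. Call $D$ *realized* if, for some $x\in\mathbb R^n$ and all $l\le L$, the entries of $S_lx$ are positive where $D_l$ has ones and negative elsewhere.

Replace each $W'_l$ by $\Theta_lW'_l\Theta_{l-1}$, where $\Theta_1,\dots,\Theta_L$ are uniformly random diagonal sign matrices and $\Theta_0,\Theta_{L+1}$ are identities. For fixed $D$, this preserves the law of $W'$ and all norms $\|J_{l,i}\|$, and it turns $S_l$ into $\Theta_lS_l$. Any $LN$ linear forms on $\mathbb R^n$ have at most $e^\Phi$ strict sign vectors, where $\Phi=n\ln(eLN/n)$. So $D$ is realized for at most $e^\Phi$ of the $2^{LN}$ sign choices. Summing over $D$ gives
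$$\mathbb E\sum_{D\text{ realized}}\|J_{l,i}\|^{2q}\le e^{\Phi}\,\mathbb E\|J_{l,i}\|^{2q}, \tag{3}$$
where on the right $D$ is uniform and independent of $W'$.

For such $D$, a unit vector $v$, and $2\le l\le L$, the variable $X=\|D_lW'_lv\|^2$ has mean at most $1+1/N$. It is a sum of $N$ independent terms of subexponential norm $O(1/N)$. Hence
$$\mathbb EX^q\le\mathbb Ee^{q(X-1)}\le e^{Cq^2/N}\qquad\text{for }1\le q=o(N).$$
The first layer contributes an extra factor $(N/n)^q$. Applying this layer by layer to each column of $J_{l,i}$ yields $\mathbb E\|J_{l,i}\|^{2q}\le N^{2q}e^{CLq^2/N}$.

Let $\Lambda(t)$ be the maximum of 1 and of all $\|J_{l,i}\|$ over realized patterns. Since $\Phi\le N\ln(eL)$, we may take $q=\sqrt{\Phi N/L}$. Then (3) and Jensen's inequality give $\mathbb E\Lambda(t)^2\le N^Ce^{C\sqrt{\Phi L/N}}$.

Almost surely, for almost every $(x,t)$, all hidden excitations are nonzero up to and including the first entirely inactive layer, if there is one. If there is one, then $\frac{d}{dt}\mathcal N_{W'}(x)=0$. Otherwise the pattern at $x$ is realized and, with $\delta_l=\widetilde W_l-W_l$,
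$$\frac{d}{dt}\mathcal N_{W'}(x)=\delta_{L+1}J_{L,0}x+\sum_{l=1}^LW'_{L+1}J_{L,l}D_l\delta_lJ_{l-1,0}x .$$
We have $\|\delta_l\|\le N2^{-b}$, and w.h.p. $\|W'_{L+1}\|\le2$ for all $t$. Thus $E(x)\le2^{-b}N^2\int_0^1\Lambda(t)^2dt$ for almost every $x$, and for every $x$ by continuity. Markov's inequality completes the proof. □

Theorem 1 does not tell whether a particular network is one of the exceptions. For a checkable bound, let $H(W)$ be the symmetric $LN\times LN$ matrix whose only nonzero blocks are $W_l$ in position $(l,l-1)$, for $2\le l\le L$, and their transposes. Call $W$ *tame* if
$$\|W_1\|\le3\sqrt{N/n},\qquad\|H(W)\|\le4+1/L,\qquad\|W_{L+1}\|\le2 .$$
In particular, $\|W_l\|\le5$ for $l\ge2$.

Consider a symmetric $m\times m$ matrix with independent centered Gaussian entries, each of variance at most $\sigma_*^2$, with variances summing to at most $\sigma^2$ in each row. By [2, Theorem 1.1], its expected norm is at most $(1+a)\big(2\sigma+6\sigma_*\sqrt{\ln m/\ln(1+a)}\big)$ for $0<a\le\frac12$. Take $\sigma=2$ and $a=N^{-1/3}$. Together with Gaussian concentration, this shows that a Gaussian NN satisfies w.h.p.
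$$\|W_1\|\le2.9\sqrt{N/n},\qquad\|H(W)\|\le4+N^{-1/4},\qquad\|W_{L+1}\|\le1.5 . \tag{4}$$
A network satisfying (4) stays tame when each matrix is changed by $O(1/N)$ in norm.

The next lemma uses the slope constraint behind the LipSDP method [8].

**Lemma 1.** *Let $W$ be tame.*

(a) *If $p_1=r_1$ and $p_l=D_lW_lp_{l-1}+r_l$ for $2\le l\le L$, where the $D_l$ are diagonal with entries in $[0,1]$, then $\|p_l\|\le4\sum_{i\le l}2^{l-i}\|r_i\|$.*

(b) *For $l\le L$, we have $\|y^l(x)-y^l(x')\|\le6\cdot2^l\sqrt{N/n}\,\|x-x'\|$.*

(c) *If $W'$ is tame and differs from $W$ by at most $\delta$ in each weight, then for $x,x'\in[0,1]^n$ and $l\le L+1$,*
$$\|\xi^l_W(x)-\xi^l_{W'}(x')\|\le N^22^l(\delta+\|x-x'\|). \tag{5}$$

*Proof.* By linearity, it suffices in (a) to treat a single nonzero $r_i$, with $s=l-i\ge1$ and $p_l\ne0$. Put $\hat p_j=p_j/\|p_j\|$. Since $D_j^2\preceq D_j$, we have $\|p_j\|^2\le\langle p_j,W_jp_{j-1}\rangle$, that is,
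$$\|p_j\|/\|p_{j-1}\|\le\langle\hat p_j,W_j\hat p_{j-1}\rangle\qquad(i<j\le l).$$
The right-hand sides add up to half the quadratic form of $H(W)$ at $(\hat p_i,\dots,\hat p_l)$, so their sum is at most $(s+1)\|H(W)\|/2$. By the AM–GM inequality, $\|p_l\|/\|p_i\|\le e(\|H(W)\|/2)^s\le4\cdot2^s$.

For (b) and (c), write $R(\xi)-R(\xi')=D(\xi-\xi')$ with $D$ as in (a), and apply (a) to the differences of states. In (b) only $r_1$ is nonzero. By (b), all states satisfy $\|y^l\|\le6\cdot2^l\sqrt N$. So in (c), $\|r_l\|=O(2^lN^{3/2}\delta)$, with an additional $3\sqrt N\|x-x'\|$ for $l=1$. One more multiplication by a weight matrix gives (5) for large $N$. □

**Theorem 2.** *Assume (1) and let $M=2^{\lambda L+o(L)}$ for a constant $\lambda<1$. There is a useful scheme that certifies error $M$ with $L-\log_2M+O(\log N)$ bits per weight.*

*Proof.* Round with $b=\lceil L+1+2\log_2N-\log_2M\rceil$. Output $\widetilde W$ if both $W$ and $\widetilde W$ are tame, which holds w.h.p. by (4). The error is then at most $M$ by (5). The integer parts of tame weights take $O(\log N)$ bits. □

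## 4 Hiding Amplified Signals in a Gaussian NN

We plant one *carrier* signal, which doubles in each of the $L$ layers. For each layer $r$ we also plant $k$ *probes*, which double until they reach layer $r$ and then spread over all of its neurons. Fix $\kappa\in(0,\frac1{10}]$ and put
$$d=\lfloor N^{1-\kappa/4}\rfloor,\quad \rho=d^{-\kappa},\quad \varepsilon=N^{-\kappa/30},\quad\theta=N^{-\kappa/100},$$
$$p=\lfloor N^{\kappa/2000}\rfloor,\quad k=p^2,\quad K=Lk+1 .$$
For large $N$ we have $Kd\le\varepsilon^6N$. Both $\sqrt\varepsilon$ and $\sqrt{K\rho}$ are smaller than $\theta$ by a power of $N$.

**Lemma 2.** *There is a polynomial-time procedure that takes $A_0\in\mathbb R^{n\times Kd}$ and $A_l,B_l\in\mathbb R^{N\times Kd}$ for $1\le l\le L$. It returns matrices $V_1,\dots,V_L$ and numbers $\gamma_l\ge0$, the latter independent of its input, with the following properties.*

(a) *If $A_0$ and the matrices $[A_l\ B_l]$ are independent, each with i.i.d. centered Gaussian entries, then $V_1,\dots,V_L$ are distributed exactly as in a Gaussian NN.*

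(b) *Suppose the Gram matrices of $A_0$ and of each $[A_l\ B_l]$ are within $\varepsilon$ of $2I$ and $I$, respectively. Then w.h.p. $V$ satisfies the first two bounds in (4), $\gamma_1=2\sqrt{N/n}$, $\gamma_l\le7$ for $l\ge2$, and*
$$\|V_lA_{l-1}-2A_l+\gamma_lB_l\|\le\sqrt\varepsilon\,N^{o(1)}\qquad(1\le l\le L). \tag{6}$$

*Proof. Step 1: the top eigenspace of a cycle.* Let $\ell\in\{L,L+1\}$ be odd. Sample independent $N\times N$ matrices $C_l$, indexed modulo $\ell$, with $N(0,2/N)$ entries. Let $H$ be the symmetric matrix with blocks $C_l$ in positions $(l,l-1)$. Then $\mathbb EH^2=4I$. The argument for (4) gives $\|H\|\le4+N^{-1/4}$ w.h.p., and $\mathbb E\|H\|^q\le2\cdot4^q$ for $q\le N^{1/4}$.

In Wick's formula for the expected normalized trace of $H^{2q}$, every pairing contributes a nonnegative amount, and every noncrossing pairing contributes $4^q$. Let $\varphi$ be the fraction of eigenvalues of absolute value at least $4-\varepsilon$. Counting noncrossing pairings and using the Cauchy–Schwarz inequality, we get
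$$\frac{16^q}{4q^{3/2}}\le(4-\varepsilon)^{2q}+16^q\sqrt{2\,\mathbb E\varphi}.$$
The choice $q=\lceil4\varepsilon^{-1}\ln N\rceil$ gives $\mathbb E\varphi\ge4\varepsilon^4$ for large $N$.

Let $f$ equal 0 below $4-2\varepsilon$, equal 1 above $4-\varepsilon$, and be linear in between. Let $F_l$ be the $l$th block row of $F=f(H)$. The law of $H$ is invariant under negation and cyclic shifts. Hence the norms $\|F_l\|_F$ are identically distributed, with second moment at least $2\varepsilon^4N$.

Since $\|f(H)-f(H')\|_F\le\varepsilon^{-1}\|H-H'\|_F$, Gaussian concentration puts all these norms within 1 of their common mean w.h.p. With $T=\|F_1\|_F^2$, we obtain $T\ge\varepsilon^4N$ and $\|F_l\|_F^2=(1+O(\varepsilon))T$.

Put $c_l=\operatorname{tr}(F_l^\top C_lF_{l-1})$. From $\|(H-4I)F\|_F\le2\varepsilon\|F\|_F$ we get
$$c_l+c_{l+1}=\operatorname{tr}\big(F_l^\top(HF)_l\big)=(4+O(\varepsilon\sqrt L))T .$$
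An alternating sum around the odd cycle gives $c_l=(2+O(\varepsilon L^{3/2}))T$.

*Step 2: a doubling subspace.* Sample an $\ell N\times Kd$ standard Gaussian matrix $\Omega$, and put $U_l=F_l\Omega/\sqrt T$ for $1\le l\le L$. Let $V_l^\circ=C_l$ for $2\le l\le L$. Let $V_1^\circ$ be an independent Gaussian first layer, and put $U_0=(V_1^\circ)^\top U_1$. Define
$$G_l=2U_l-V_l^\circ U_{l-1},\qquad\gamma_1=2\sqrt{N/n},\qquad\gamma_l=\|2F_l-C_lF_{l-1}\|_F/\sqrt T\quad(l\ge2).$$
Step 1 gives $\gamma_l\le7$ for $l\ge2$. We claim that w.h.p., up to errors $\varepsilon N^{o(1)}$,
$$U_0^\top U_0\approx2I,\qquad[U_l\ G_l]^\top[U_l\ G_l]\approx\operatorname{diag}(I,\gamma_l^2I). \tag{7}$$

For a fixed square matrix $Q$, the Hanson–Wright inequality and a net argument give
$$\Omega^\top Q\Omega=\operatorname{tr}(Q)I+O(\sqrt{Kd}\,\|Q\|_F+Kd\|Q\|)$$
with probability $1-2e^{-Kd}$. Apply this to the products formed from $F_l$ and $2F_l-C_lF_{l-1}$. They have $\|Q\|=O(1)$ and $\|Q\|_F=O(\sqrt T)$, and $Kd\le\varepsilon^2T$. The traces from Step 1 now give (7) for $l\ge2$, as well as $U_1^\top U_1\approx I$.

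Given $U_1$, the $n$ rows of $U_0$ are independent Gaussians of covariance $\frac2nU_1^\top U_1$, so $U_0^\top U_0\approx2I$. Let $\Pi$ be the projection onto the range of $U_1$. Then
$$\Pi V_1^\circ U_0=U_1(U_1^\top U_1)^{-1}U_0^\top U_0\approx2U_1.$$
Given $U_1$, the matrix $(I-\Pi)V_1^\circ$ is independent of $U_0$. So the Gram matrix of $(I-\Pi)V_1^\circ U_0$ is $\approx(4N/n)I$. This proves (7).

*Step 3: rotation.* Put $X_0=U_0$, $Y_0=A_0$, $X_l=[U_l\ G_l]$, and $Y_l=[A_l\ B_l]$. Let $\hat X_l,\hat Y_l$ be the isometric factors of their polar decompositions, chosen arbitrarily in degenerate cases. Independently for each $l$, choose $O_l$ uniformly among the orthogonal matrices with $O_l\hat X_l=\hat Y_l$. Return $V_l=O_lV_l^\circ O_{l-1}^\top$.

In case (a), the $\hat Y_l$ are independent uniform frames. Hence the $O_l$ are independent Haar matrices, independent of $V^\circ$, and $V$ has the law of $V^\circ$.

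In case (b), use (7) and the inequality $\|Q^{1/2}-Q'^{1/2}\|\le\|Q-Q'\|^{1/2}$ for positive semidefinite matrices. They give $O_lU_l=A_l$ and $O_lG_l=\gamma_lB_l$ up to errors $\sqrt\varepsilon N^{o(1)}$, which proves (6). The rotations do not change the norms in (4). □

Index the $K$ signals by $\iota=0$ for the carrier and $\iota=(r,a)$ for the probes, where $1\le r\le L$ and $1\le a\le k$. A signal is *alive* in layer $l$ if it is the carrier or if $r>l$.

Given samples of the testing problem, build each $A_l$ and $B_l$ from $K$ blocks $A_l^\iota$ and $B_l^\iota$ with $d$ columns. The rows of a block are unused samples if $\iota$ is alive in layer $l$, and fresh standard Gaussian vectors otherwise. Scale $A_0$ by $\sqrt{2/n}$ and all other blocks by $1/\sqrt N$. This takes at most $2K(L+1)N\le d^{1+\kappa}$ samples.

Apply Lemma 2, sample an independent Gaussian NN $\Gamma$, and set
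$$W_l=\sqrt{1-N^{-2}}\,V_l+N^{-1}\Gamma_l\quad(l\le L),\qquad W_{L+1}=\Gamma_{L+1}. \tag{8}$$
For null samples, $W$ is exactly a Gaussian NN. For planted samples, we call it the *planted NN*. We call all of its randomness other than $\Gamma$ the *hidden data*.

Split $\{1,\dots,k\}$ into $p$ groups of size $p$. Let $\mathcal T$ be the set of unit vectors with one entry $p^{-1/2}$ in each group and zeros elsewhere.

**Lemma 3.** *Fix $\alpha>0$. There is $c_\alpha>0$ such that, w.h.p., the hidden data determine nonnegative vectors $u_l^\iota$ ($l\ge0$) and $v_l^\iota$ ($l\ge1$) for the signals alive in layer $l$, and matrices $Z_l\in\mathbb R^{N\times k}$ ($2\le l\le L$), with the following properties.*

(i) *The vectors of layer $l$ have disjoint supports, whose union $\Sigma_l$ has size $o(N)$. Moreover, $\frac12\le\|u_l^\iota\|\le2$ and $u_0^\iota\in[0,1]^n$.*

(ii) *We have $\|V_lu_{l-1}^\iota-(2u_l^\iota-v_l^\iota)\|\le\theta$ if $\iota$ is alive in layer $l$, and $\|V_lu_{l-1}^{(l,a)}-2Z_le_a\|\le\theta$.*

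(iii) *We have $\|Z_l\|\le8$. Each column of $Z_l$ has norm at most $\theta$ on $\Sigma_l$. Each row has an entry $\ge N^{-1/2}$ and an entry $\le-N^{-1/2}$.*

(iv) *For every orthogonal projection $\Pi$ of rank at least $\alpha N$, at least a fraction $c_\alpha$ of the vectors $t\in\mathcal T$ satisfy $\|\Pi R(Z_lt)\|\ge c_\alpha$.*

*Proof.* In an orthonormal basis starting with $\omega$, each block of samples has one column of scaled independent copies of $\zeta$, and independent Gaussian columns otherwise. Since $\mathbb E\zeta^4=O(1/\rho)$, the Gram matrix of the at most $2K$ special columns in a layer has expected squared Frobenius deviation $O(K^2/(\rho n))$. The other parts of the Gram matrix deviate by $O(\sqrt{Kd/n})$ w.h.p. So Lemma 2(b) applies.

By (2), the vectors $A_l^\iota\omega$ and $B_l^\iota\omega$ of an alive signal are within $O(\sqrt\rho)$ of the equally scaled vectors with entries $\chi/\sqrt\rho$. From these sparse vectors, delete every coordinate that lies in two or more supports within the layer. By Chernoff's bound, this changes each vector by $O(\sqrt{K\rho})$, and $|\Sigma_l|\le4K\rho N$.

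Let $u_l^\iota$ be the first resulting vector, and let $v_l^\iota$ be $\gamma_l$ times the second. Put $Z_le_a=(A_l^{(l,a)}-\frac{\gamma_l}2B_l^{(l,a)})\omega$. Then (i) holds, and (ii) follows from (6).

We have $Z_l=s_lZ/\sqrt N$, where $Z$ is standard Gaussian and $s_l=\sqrt{1+\gamma_l^2/4}\in[1,4]$. W.h.p., in all layers, $\|Z\|\le2\sqrt N$ and the entries of $Z$ are at most $\ln N$ in absolute value. Since $k$ grows as a power of $N$, each row also has entries above $1$ and below $-1$. This gives (iii).

For (iv) we use a Hermite argument of the kind in [17]. For independent uniform $t,t'\in\mathcal T$, the variable $p\langle t,t'\rangle$ is binomial with mean 1. So we can fix an even constant $q$ with $\mathbb E\langle t,t'\rangle^q\le N^{-2}$. As $q$ is even, the Hermite coefficient $c=\mathbb E[R(g_0)h_q(g_0)]$ is nonzero. Let
$$Q=\mathbb E_t[R(Zt)\,h_q(Zt)^\top].$$

For a row $z$ of $Z$ we have $\mathbb E[h_q(\langle z,t\rangle)h_q(\langle z,t'\rangle)]=\langle t,t'\rangle^q$. As the rows are independent, $\mathbb EQ_{ij}^2\le N^{-2}$ for $i\ne j$. Each $Q_{ii}$ has mean $c$ and variance $O(\mathbb E\langle t,t'\rangle)=O(1/p)$. Hence, with failure probability $O(p^{-1/2})=o(1/L)$,
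$$\|Q-cI\|_F^2\le N/\sqrt p\qquad\text{and}\qquad\mathbb E_t\|h_q(Zt)\|^2\le2N.$$
For every $\Pi$ of rank at least $\alpha N$, it follows that
$$|c|\alpha N/2\le|\operatorname{tr}\Pi Q|\le\sqrt{2N}\,\big(\mathbb E_t\|\Pi R(Zt)\|^2\big)^{1/2}.$$
Together with $\|R(Zt)\|^2\le4N$, this implies (iv). □

## 5 Certified Compression Below L Bits per Weight Is Hard

We show that any approximation of the planted NN determines almost every row of weights, in almost all directions, to about $L$ binary digits.

Fix hidden data as in Lemma 3, so that only $\Gamma$ is random. Let $\mathcal E$ be the event that $\Gamma$ satisfies (4). On $\mathcal E$, the network $W$ is tame, and so is every network within $N^{-2}$ of it in each weight. Also, Lemma 3(ii) holds for $W$ with $2\theta$ in place of $\theta$. By (8),
$$\langle w,y\rangle\text{ has conditional density at most }N^{3/2}/\|y\| \tag{9}$$
whenever $w$ is a row or column of a weight matrix and $y\ne0$ is independent of $w$.

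Let $\tau=1/k$, so that $L\theta=o(\tau^2)$ and $\tau\sqrt{N/n}=o(1)$. For $3\le m\le L-1$, $t\in\mathcal T$, and a probability vector $\pi\in\mathbb R^k$, define the *test input*
$$x=u_0^0+\tau\sum_a\pi_au_0^{(m,a)}+\tau^2\sum_at_au_0^{(m-1,a)}\ \in[0,1]^n .$$
The vector $t$ varies the states of layer $m-1$, and $\pi$ controls the signs in layer $m$.

**Lemma 4.** *On $\mathcal E$, uniformly over all test inputs,*
$$2^{-l}y^l=u_l^0+o(1)\qquad(0\le l\le L), \tag{10}$$
$$2^{-(m-1)}y^{m-1}=u_{m-1}^0+\tau\sum_a\pi_au_{m-1}^{(m,a)}+\tau^2R(Z_{m-1}t)+O(L\theta), \tag{11}$$
$$2^{-m}\xi^m=u_m^0-\tfrac12v_m^0+\tau Z_m\pi+O(\tau^2). \tag{12}$$

*Proof.* For $l<m-1$, let $\bar y^l$ be the combination of the $u_l^\iota$ with the same coefficients as in $x$. These coefficients sum to at most 3. Let $\bar y^{m-1}$ be the main term of (11).

By Lemma 3(ii) and the disjointness of supports, $R(W_l\bar y^{l-1})=2\bar y^l+O(\theta)$ for $l<m-1$. The same holds for $l=m-1$, because $\tau^2Z_{m-1}t$ has norm at most $\theta$ on $\Sigma_{m-1}$. Lemma 1(a) with $p_l=y^l-2^l\bar y^l$ gives (11). Multiplying by $W_m$ gives (12).

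For the input $u_0^0$, the same argument gives $2^{-l}y^l=u_l^0+O(L\theta)$ in all layers. Since $\|x-u_0^0\|=O(\tau)$, Lemma 1(b) gives (10). □

For a neuron $j$ in layer $m$, choose $a^\pm$ with $\pm(Z_m)_{ja^\pm}\ge N^{-1/2}$. For $t\in\mathcal T$, the vectors $\pi=(1-s)e_{a^-}+se_{a^+}$, $s\in[0,1]$, define a segment of test inputs $x(s)$. It does not depend on $\Gamma$, and its length is at most $4\tau$.

Put $\eta=N^{-10}$. Call the triple $(m,j,t)$ *clean* if $\xi_j^m$ vanishes at some $s^*\in[\eta,1-\eta]$ at which
$$|\xi_i^l|\ge\eta2^l\ \text{ for all other hidden neurons},\qquad\Big|\frac{d\xi_j^m}{ds}\Big|\ge\eta2^m,\qquad\Big|\frac{\partial\mathcal N_W}{\partial y_j^m}\Big|\ge\eta2^{L-m}. \tag{13}$$

**Lemma 5.** *W.h.p., all but a fraction $o(1)$ of the triples are clean.*

*Proof.* On $\mathcal E$, for fixed $m$, $t$, and $\pi=e_a$, the error in (12) reaches $\tau/\sqrt N$ in only $O(\tau^2N)$ coordinates. Over all $a$, this excludes $O(N/k)$ neurons. For every other $j\notin\Sigma_m$, the excitation $\xi_j^m$ changes sign along its segment.

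By Markov's inequality, it now suffices to fix a triple and prove the following: the probability that $\mathcal E$ holds and $\xi_j^m$ has a first zero $s^*$ violating the requirements is $O(N^{-1/2})$.

*Earlier layers and the slope.* Let $\mathcal B$ be the set of $s\in[0,1]$ that lie outside $[\eta,1-\eta]$, or at which some neuron in a layer $l<m$ has $|\xi_i^l|<\eta2^l$ although $\|y^{l-1}\|\ge2^{l-3}$. This norm condition always holds on $\mathcal E$, by (10). By (9) and Fubini's theorem, the expected measure of $\mathcal B$ is $O(LN^{5/2}\eta)$.

Let $\hat u=u_{m-1}^0/\|u_{m-1}^0\|$, and write row $j$ of $W_m$ as $w^\perp+z\hat u$ with $w^\perp\perp\hat u$. The variable $z$ has density at most $N^{3/2}$ and is independent of $w^\perp$ and of all other rows. Condition on everything except $z$. We may assume that $\mathcal E$ holds for some value of $z$.

Then the piecewise linear curve $y(s)=2^{-(m-1)}y^{m-1}(x(s))$ satisfies $\|y\|\le3$, $\langle\hat u,y\rangle\ge\frac14$, and $\|y'\|\le1$, by (10) and Lemma 1(b). Moreover,
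$$\xi_j^m(s)=2^{m-1}\langle\hat u,y(s)\rangle\,(z-\phi(s)),\qquad\phi(s)=-\frac{\langle w^\perp,y(s)\rangle}{\langle\hat u,y(s)\rangle},$$
and $\phi$ is $O(1)$-Lipschitz.

A zero in $\mathcal B$, or a zero with slope below $\eta2^m$ in absolute value, forces $z\in\phi(\mathcal B\cup\{|\phi'|\le8\eta\})$. This image has measure $O(|\mathcal B|+\eta)$. The total probability is therefore $O(LN^4\eta)$.

*The remaining neurons.* The point $s^*$ depends only on the layers below $m$ and on row $j$ of $W_m$. So (9) applies at $s^*$ to every other row in the layers $l\ge m$. By (10), some margin in (13) fails there with probability $O(LN^{5/2}\eta)$.

*The effect on the output.* The output row is independent of $y^L(x(s^*))$ and has entries of variance $2/N$. Hence $|\mathcal N_W(x(s^*))|\ge2^L/N$, except with probability $O(N^{-1/2})$.

With the pattern at $s^*$, put $\beta^\top=W_{L+1}D_LW_L\cdots W_{m+2}D_{m+1}$. Then $\mathcal N_W=\langle\beta,\xi^{m+1}\rangle$ and $\|\xi^{m+1}\|\le15\cdot2^m$, so $\|\beta\|\ge2^{L-m}/(15N)$.

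Since $y_j^m=0$ at $s^*$, the vector $\beta$ does not depend on column $j$ of $W_{m+1}$. Thus (9) applies to $\partial\mathcal N_W/\partial y_j^m=\langle W_{m+1}e_j,\beta\rangle$. The last condition in (13) fails with additional probability $O(N^{5/2}\eta)$. □

The next theorem does not use Hypothesis PV.

**Theorem 3.** *Assume (1). Let $\lambda<1$ and $\mu<1-\lambda$ be constants, and let $M=2^{\lambda L+o(L)}$. For any fixed family of at most $2^{\mu LP}$ functions on $[0,1]^n$, w.h.p. the planted NN is at uniform distance more than $M$ from all of them.*

*Proof.* Choose $\alpha\in(0,\frac13)$ with $(1-3\alpha)(1-\lambda)>\mu$, and fix hidden data as in Lemma 3. Call a neuron $(m,j)$ *exposed* if $(m,j,t)$ is clean for more than a fraction $1-c_\alpha$ of the vectors $t$. Call $W$ *good* if $\mathcal E$ holds and at least $(1-\alpha/2)LN$ neurons are exposed. By Lemma 5, $W$ is good w.h.p.

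Tile the weight space by closed cubes of side $\eta^{10}$. Fix a cube that contains a good $W$, and fix a function $g$. Let $\mathcal S$ be the compact set of networks in this cube that are within uniform distance $M$ of $g$. We claim that
$$\operatorname{vol}\mathcal S\le\big(N^{25}M2^{-L}\big)^{(1-3\alpha)P}. \tag{14}$$

*Step 1: $g$ locates the breakpoints.* Let $(m,j,t)$ be clean for $W$, and let $I=[s^*-\eta^2,s^*+\eta^2]$. Let $W'$ be any network in the cube. By (5) and (13), all hidden neurons of $W'$ other than $(m,j)$ keep their signs on $I$. The excitation of $(m,j)$ is therefore affine on $I$, and by (5) and (13) it has a zero $s'$ with $|s'-s^*|<\eta^2/2$. So on $I$,
$$\mathcal N_{W'}(x(s))=\text{an affine function}+\sigma'|s-s'|.$$

For $W$, the second difference of the output at $s^*$ with step $\eta^2$ is at least $\eta^42^L$ in absolute value, by (13). By (5), at least half of this remains for $W'$. Hence $|\sigma'|\ge\eta^22^{L-2}$.

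Now let $W',W''\in\mathcal S$. The difference of their outputs is affine and bounded by $2M$ on each outer quarter of $I$. Each of these two affine functions is then bounded by $14M$ on all of $I$. Their difference is $2\sigma'(s-s')-2\sigma''(s-s'')$. Evaluating it at $s=s''$ gives
$$|s'-s''|\le14M/|\sigma'|\le56\,\eta^{-2}M2^{-L}. \tag{15}$$

*Step 2: the breakpoints determine a row.* Fix $W'\in\mathcal S$ and an exposed neuron $(m,j)$. For each clean $t$, put $y_t=2^{-(m-1)}y_{W'}^{m-1}(x(s'))$.

Suppose that $W''\in\mathcal S$ agrees with $W'$ in all layers below $m$, and let $w$ be row $j$ of $W''_m$. The excitation of $(m,j)$ in $W''$ vanishes at $s''$ and equals $2^{m-1}\langle w,y_t\rangle$ at $s'$. By (5) and (15),
$$|\langle w,y_t\rangle|\le N^{23}M2^{-L}. \tag{16}$$

We select $r=\lceil(1-2\alpha)N\rceil$ of the vectors $y_t$ greedily. At each step, let $\Pi$ project onto the orthogonal complement of the vectors already selected and of all $u_{m-1}^\iota$. Since $K=o(N)$, its rank is at least $\alpha N$. As the neuron is exposed, Lemma 3(iv) provides a clean $t$ with $\|\Pi R(Z_{m-1}t)\|\ge c_\alpha$. By (11) and (5),
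$$\|\Pi y_t\|\ge c_\alpha\tau^2-O(L\theta)\ge1/N .$$

The selected vectors thus span a parallelotope of $r$-dimensional volume at least $N^{-r}$. In the directions orthogonal to them, the cube confines $w$ to intervals of length at most 1. Together with (16), this confines $w$ to a set of volume at most $(N^{25}M2^{-L})^r$.

*Step 3: combining the layers.* Consider the projections of $\mathcal S$ onto the first $m$ layers and onto the first $m-1$ layers. By Step 2, each fiber of the former over the latter lies in a product of sets, one for each row of layer $m$. The factor has volume at most $(N^{25}M2^{-L})^r$ for an exposed row, and at most 1 for any other row. Fubini's theorem for $m=1,\dots,L+1$ gives (14), since $N^{25}M2^{-L}<1$.

Only $N^{O(P)}$ cubes contain a tame network, and the density of $W$ given the hidden data is at most $N^{3P/2}$. As $\log N=o(L)$, the probability that $W$ is good and within distance $M$ of $g$ is at most
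$$2^{-((1-3\alpha)(1-\lambda)-o(1))LP}.$$
A union bound over the family completes the proof. □

**Theorem 4.** *Assume (1) and Hypothesis PV, and let $M=2^{\lambda L+o(L)}$ for a constant $\lambda<1$. Every useful compression scheme that certifies error $M$ uses at least $(1-\lambda-o(1))L$ bits per weight. Weight rounding attains this rate.*

*Proof.* Take $\kappa$ from the hypothesis. Suppose that, for infinitely many $N$, the scheme uses at most $\mu L$ bits per weight, where $\mu<1-\lambda$. Its strings then describe fewer than $2^{\mu LP+1}$ functions. By Theorem 3 with a slightly larger $\mu$, w.h.p. none of them is within distance $M$ of the planted NN.

Since the scheme certifies error $M$, its encoder outputs a string for the planted NN with probability at most $\frac13+o(1)$. For a Gaussian NN, it does so with probability at least $\frac23$. Construction (8) followed by the encoder therefore distinguishes planted from null samples in polynomial time, contrary to the hypothesis. The last assertion is Theorem 2. □

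The case $\lambda=0$, which includes every constant tolerance, is the rate of $(1+o(1))L$ bits in the title. The construction also limits methods such as AppMax, which estimate the maximum error by exhibiting an input.

**Corollary 1.** *Assume (1) and Hypothesis PV. Round the planted NN with $b=\lceil C(\log N+\sqrt{L\log L})\rceil$, for a sufficiently large constant $C$. For every constant $\lambda<1$, w.h.p. $\max_xE(x)>2^{\lambda L}$. Yet any polynomial-time algorithm given $W$ finds an $x\in[0,1]^n$ with $E(x)>1$ only with probability $o(1)$.*

*Proof.* There are $2^{o(LP)}$ roundings of tame networks, so Theorem 3 gives the first claim. An input with $E(x)>1$ is easy to check, and by Theorem 1 a Gaussian NN has none w.h.p. Finding one would therefore distinguish planted from null samples. □

## 6 Conclusion

We separated the cost of accuracy from the cost of an error guarantee for Gaussian ReLU networks in the regime (1). Uniform accuracy takes $o(L)$ bits per weight, and only $O(\log N)$ bits when $n\le N/L$. Under Hypothesis PV, an efficiently computed guarantee takes $(1+o(1))L$ bits per weight, whatever form the compressed model has. Plain rounding with an eigenvalue check is then asymptotically optimal among all certified methods. Larger savings require restricting the inputs or trusting how the weights were generated.

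The results are asymptotic and do not cover trained networks. It remains open whether the lower bound extends to constant depth, where our polynomial losses in $N$ are too large. It would also be desirable to derive it from a worst-case complexity assumption. Finally, we do not know whether the term $\sqrt{L\log L}$ in Theorem 1 is needed for $n=N$.
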